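# Moving clusters are as good as fixed ones in personalized distributed learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a client that learns a personalized model with the help of other clients, when the peers whose gradients resemble its own change from one model to the next. The existing method follows this *moving cluster* by recomputing its weights from true gradients at every iteration, and its guarantee loses a factor $\kappa$, the condition number. We prove that, for convex losses, pointwise similarity implies a global inequality: the client's excess loss is dominated by a *fixed* weighted sum of excess losses, with a constant free of dimension and conditioning. Among clients with a common optimum, fixed weights therefore attain the variance reduction of the moving cluster, with no oracle and no factor $\kappa$. For arbitrary optima, the same holds after a burn-in. If $m$ out of $N$ clients with a common optimum are similar at each point, we show that the minimax speed-up is $\Theta(\max\{m,\sqrt N,N/\kappa\})$. It becomes $\Theta(\max\{\sqrt{mN},N/\kappa\})$ if an oracle names similar clients at proximal points. Both rates are the same as for a fixed cluster. Finally, recomputing the weights at the current iterate can be worse than uniform weights by a factor of order $\sqrt\kappa$.

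## 1 Introduction

In personalized distributed learning, each client wants a model for its own distribution and uses the others to learn it faster. Their gradients reduce its noise but may be biased. The classical remedy is to collaborate within a fixed cluster of clients whose losses are close everywhere. Two losses can, however, agree in one region of the parameter space and differ in another.

Formally, $N$ clients hold losses $R_k:\mathbb R^d\to\mathbb R$, with minimizers $\theta_k^\star$ and excess losses $\mathcal E_k=R_k-R_k(\theta_k^\star)$. At iteration $t$, client $k$ can draw one stochastic gradient $g_k^t$ of variance at most $\sigma_k^2$. A target client $i$ may combine them through the update

$$\theta^t=\theta^{t-1}-\eta_t\sum_{k=1}^N\alpha_k^t\,g_k^t(\theta^{t-1}).\tag{All-for-one}$$

Even et al. [1] derive fixed weights from uniform bounds on the gradient differences. Philippenko et al. [2] dispense with a fixed cluster. They introduce the *similarity ratio*

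$$r_{ik}(\theta)=\left(1-\frac{\|\nabla R_k(\theta)-\nabla R_i(\theta)\|^2}{\|\nabla R_i(\theta)\|^2}\right)_+$$

and take $\alpha_k^t\propto\phi(r_{ik}(\theta^{t-1}))/\sigma_k^2$, for a criterion $\phi(r)\le r$. The resulting *effective variance* is smallest for $\phi(r)=r$, where it equals $(\sum_k r_{ik}^2/\sigma_k^2)^{-1}$.

Suppose that the variances equal $\sigma^2$ and that $m$ clients are similar to $i$ at every point. For $\mu$-strongly convex losses with condition number $\kappa$, the analysis of [2] gives an excess loss of order $\kappa\sigma^2/(m\mu T)$. This leaves three difficulties. The weights require true gradients. The factor $\kappa$ can cancel the whole gain, since training alone already gives $\sigma^2/(\mu T)$. And optimality is established only through a fixed subset of clients that remain similar throughout. This work determines what a moving cluster is worth, and whether one has to follow it.

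**Related works.** Weighted gradient averaging is analyzed in [1, 2, 3], and Kiselman and Levy [4] propose convergence-aware weights for a target client. Clustered methods [5, 6] assume fixed groups. Adaptive speed-ups for linear problems are obtained in [7, 8].

The aggregate in [2] is a gradient with relative error. The standard bound for such oracles has the same factor $\kappa$ [9], and a fixed relative error rules out the accelerated rate [10]. We avoid these limits by using the convexity of each helper, which that abstraction discards.

Our main inequality is related to comparison principles that bound one convex function by another through their slopes or proximal maps [11, 12, 13]. Those principles use the same comparison function at every point. Moreau envelopes serve as an objective for personalization in [14], whereas we use them to analyze the original losses.

**Contributions.**

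- We prove a comparison inequality for a convex function whose gradient is approximated, at each point, by a changing subset of other convex functions (Theorem 1).
- We deduce that fixed weights attain the effective variance without the factor $\kappa$, and that they can be found from samples (Theorems 2 and 3).
- For arbitrary optima, we obtain this rate with logarithmically many weight updates if similarity is measured at proximal points (Theorem 4).
- We determine the minimax speed-up with and without that information (Theorem 5).
- We show that the rule of [2] can lose a factor of order $\sqrt\kappa$ to uniform weights (Theorem 6).

Section 2 proves the comparison inequality, Section 3 gives the convergence guarantees, and Section 4 gives the minimax rates. Section 5 studies the adaptive rule on an example, and Section 6 concludes. The longer proofs are in the supplementary material.

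## 2 Mathematical background: a key comparison inequality

**Assumption 1 (Convexity).** Each $R_k$ is convex and differentiable, and has a minimizer.

**Assumption 2 (Smoothness and strong convexity).** Each $R_k$ is $\beta$-smooth and $\mu$-strongly convex. We write $\kappa=\beta/\mu$.

**Assumption 3 (Noise).** Each call to client $k$ uses a fresh independent sample and returns an unbiased estimate of $\nabla R_k$ with variance at most $\sigma_k^2$.

This section uses only Assumption 1. Where $\nabla R_i=0$, we set $r_{ik}=1$ if $\nabla R_k=0$ and $r_{ik}=0$ otherwise.

For $\tau>0$, the Moreau envelope of a loss $R$ is

$$R^\tau(\theta)=\min_y\Big\{R(y)+\frac{\|y-\theta\|^2}{2\tau}\Big\},$$

and the minimizer is $\operatorname{prox}_{\tau R}(\theta)$. We use two classical facts [15, Chapter 12; 16, Section 3.1].

**(M1)** The proximal map is 1-Lipschitz. We have $y=\operatorname{prox}_{\tau R}(\theta)$ if and only if $\theta=y+\tau\nabla R(y)$, and then $\nabla R^\tau(\theta)=\nabla R(y)=(\theta-y)/\tau$.

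**(M2)** The map $\tau\mapsto R^\tau(\theta)$ decreases from $R(\theta)$ to $\min R$, with derivative $-\frac12\|\nabla R^\tau(\theta)\|^2$.

The map in (M2) is convex, because $\|y-\theta\|^2/\tau$ is jointly convex in $(y,\tau)$. Hence $\|\nabla R^\tau(\theta)\|$ is non-increasing in $\tau$. Integrating (M2) gives

$$\mathcal E_k(\theta)=\frac12\int_0^\infty\|\nabla R_k^\tau(\theta)\|^2\,d\tau.\tag{1}$$

**Lemma 1 (Similarity passes to envelopes).** Let $R$ be convex and differentiable, and let $y=\operatorname{prox}_{\tau R_i}(\theta)$. Then

$$\|\nabla R^\tau(\theta)-\nabla R_i^\tau(\theta)\|=\frac{\|\operatorname{prox}_{\tau R}(\theta)-y\|}{\tau}\le\|\nabla R(y)-\nabla R_i(y)\|.$$

*Proof.* Let $e=\nabla R(y)-\nabla R_i(y)$. Then $y+\tau\nabla R(y)=\theta+\tau e$, so $y=\operatorname{prox}_{\tau R}(\theta+\tau e)$. Apply (M1). ∎

Define $\omega(r)=(1-\sqrt{1-r})^2$. On $[0,1]$, it satisfies $r^2/4\le\omega(r)\le r^2$.

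**Theorem 1 (Comparison inequality).** Let Assumption 1 hold. Fix $\theta\in\mathbb R^d$, weights $w_k\ge0$, and numbers $M>0$ and $\varepsilon\ge0$. Suppose that

$$\sum_k w_k\,\omega(r_{ik}(y))\ge M$$

at every point $y=\operatorname{prox}_{\tau R_i}(\theta)$, $\tau>0$, such that $\mathcal E_i(y)>\varepsilon$. Then

$$\mathcal E_i(\theta)\le\varepsilon+\frac2M\sum_k w_k\,\mathcal E_k(\theta).$$

If $\varepsilon=0$, the factor 2 can be replaced by 1.

*Proof.* Write $y_\tau=\operatorname{prox}_{\tau R_i}(\theta)$ and $G_\tau=\|\nabla R_i^\tau(\theta)\|=\|\nabla R_i(y_\tau)\|$. Lemma 1 and the triangle inequality give

$$\|\nabla R_k^\tau(\theta)\|\ge\Big(1-\sqrt{1-r_{ik}(y_\tau)}\Big)G_\tau .$$

Therefore, whenever $\mathcal E_i(y_\tau)>\varepsilon$,

$$\sum_k w_k\|\nabla R_k^\tau(\theta)\|^2\ge MG_\tau^2.\tag{2}$$

If $\varepsilon=0$, then (2) holds for every $\tau$, since $G_\tau=0$ when $\mathcal E_i(y_\tau)=0$. Integrating and using (1) proves this case.

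Let $\varepsilon>0$, and put $I(\tau)=\frac12\int_0^\tau G_u^2\,du$. By (M2), the set of $\tau$ with $\mathcal E_i(y_\tau)\le\varepsilon$ is non-empty. Call its infimum $\tau_0$. For $\tau$ in this set, monotonicity of $G$ gives

$$\mathcal E_i(\theta)=I(\tau)+\mathcal E_i(y_\tau)+\tfrac\tau2G_\tau^2\le\varepsilon+2I(\tau).$$

By continuity of $I$, we get $\mathcal E_i(\theta)\le\varepsilon+2I(\tau_0)$. Integrating (2) over $(0,\tau_0)$ gives $MI(\tau_0)\le\sum_kw_k\mathcal E_k(\theta)$. ∎

For $\varepsilon=0$, identical clients give equality. The theorem places no restriction on the dissimilar clients, who may even make the pooled update increase $R_i$. Identity (1) handles this: each client contributes a square at every scale $\tau$, so no client can cancel another.

**Property 1 (Quadratic losses).** Let $A,A_1,\dots,A_N$ be positive semidefinite and $0\le\gamma<1$. Suppose that, for every $x$, at least $m$ indices satisfy $\|A_kx-Ax\|\le\gamma\|Ax\|$. Then $\sum_kA_k\succeq(1-\gamma)^2mA$.

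This is Theorem 1 with unit weights and $\varepsilon=0$.

**Remark 1 (Directions matter).** Comparing gradient norms suffices with one helper [12], but fails with two. For small $\gamma>0$, take $R_\pm=\frac12(\theta_1\pm\gamma\theta_2)^2$ and $R_i=\frac\gamma2\theta_2^2$. Then $\|\nabla R_i\|\le\max_\pm\|\nabla R_\pm\|$ everywhere, yet $R_++R_-=2\gamma R_i$ on the line $\theta_1=0$.

**Remark 2 (Convexity matters).** Take $R_i=\theta^2/2$ on $\mathbb R$ and $0<\gamma\le1/4$. Define four helpers, $k=1,\dots,4$, by $R_k(0)=0$ and

$$R_k'(\theta)=\theta\big(\gamma+\cos(4\gamma^{-1}\ln|\theta|+k\pi/2)\big).$$

They are smooth and satisfy $R_k\ge\gamma\theta^2/4$. At every point, one has ratio at least $0.9$. Their sum is only $4\gamma R_i$.

## 3 Fixed collaboration and guarantees of convergence

Assumptions 2 and 3 hold from now on. We use the two-phase step sizes analyzed by Stich [17]. For an even budget $T$, take $T/2$ steps of size $1/(2\beta)$. Then take steps of size $2/(\mu(t+4\kappa))$ for $t=1,\dots,T/2$, and average the query points of this second phase with weights proportional to $t-1+4\kappa$. We call this procedure *averaged SGD*.

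**Lemma 2.** Let $F$ be $\beta$-smooth and $\mu$-strongly convex, with minimizer $\theta_F^\star$ and unbiased gradients of variance at most $s^2$. Averaged SGD returns $\bar\theta$ such that

$$\mathbb E F(\bar\theta)-\min F\le\frac{4\beta\|\theta^0-\theta_F^\star\|^2}{T}e^{-T/(4\kappa)}+\frac{10s^2}{\mu T}.$$

**Definition 1 (Pool and effective variance).** For a non-empty set $S\subseteq[N]$, let

$$\sigma_S^{-2}=\sum_{k\in S}\sigma_k^{-2},\qquad\alpha_k=\frac{\sigma_S^2}{\sigma_k^2},\qquad R_S=\sum_{k\in S}\alpha_kR_k .$$

Write $\theta_S^\star$ for the minimizer of $R_S$. Let $\Gamma_S=\min_\theta\sum_{k\in S}\alpha_k\mathcal E_k(\theta)$ be the heterogeneity measure of [18]. The *effective variance of $S$ at precision $\varepsilon$* is

$$\sigma_{i,\mathrm{eff}}^2(S,\varepsilon)=\sup_{\theta:\,\mathcal E_i(\theta)>\varepsilon}\Big(\sum_{k\in S}\frac{r_{ik}(\theta)^2}{\sigma_k^2}\Big)^{-1}.$$

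The clients that contribute to this sum may change with $\theta$. By contrast, the sufficient variance of [2] counts each client at its worst guaranteed ratio.

**Theorem 2 (Fixed weights attain the effective variance).** Run All-for-one as averaged SGD, with the fixed weights $(\alpha_k)_{k\in S}$. For every client $i$ and every $\varepsilon\ge0$,

$$\mathbb E\,\mathcal E_i(\bar\theta)\le\varepsilon+\frac{80\,\sigma_{i,\mathrm{eff}}^2(S,\varepsilon)}{\mu T}+\frac{8\,\sigma_{i,\mathrm{eff}}^2(S,\varepsilon)}{\sigma_S^2}\left(\Gamma_S+\frac{4\beta\|\theta^0-\theta_S^\star\|^2}{T}e^{-T/(4\kappa)}\right).$$

*Proof.* Apply Theorem 1 with $w_k=\alpha_k\mathbb 1_{k\in S}$ and $M=\sigma_S^2/(4\sigma_{i,\mathrm{eff}}^2(S,\varepsilon))$. We have $\sum_{k\in S}\alpha_k\mathcal E_k=R_S-\min R_S+\Gamma_S$. The pooled gradient is unbiased for $\nabla R_S$ and has variance at most $\sigma_S^2$, so Lemma 2 concludes. ∎

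Three consequences follow.

- If the clients of $S$ share an optimum, then $\Gamma_S=0$. Up to an exponentially small term, the rate is $\sigma_{i,\mathrm{eff}}^2/(\mu T)$, and no ratio is ever computed.
- One run serves every client of $S$. It costs $|S|$ gradients per iteration, while separate adaptive runs cost up to $|S|^2$.
- Theorem 1 does not depend on the optimizer. An accelerated, decentralized or compressed method for $R_S$ transfers its guarantee to client $i$ in the same way.

We now allow arbitrary optima. Let $P=\{k:\theta_k^\star=\theta_i^\star\}$, let $\Delta=\min_{k\notin P}\|\theta_k^\star-\theta_i^\star\|$ (infinite if $P=[N]$), and let $D=\max_k\|\theta^0-\theta_k^\star\|$.

**Theorem 3 (No side information).** Let $p\in(0,1)$. There are an absolute constant $C$ and an algorithm, using only stochastic gradients and $(\mu,\beta,(\sigma_k)_k,p,T)$, with the following guarantee. If

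$$T\ge C\left[\Big(\kappa\ln\Big(e+\frac{\beta\mu D^2}{\sigma_{[N]}^2}\Big)+\frac{\max_k\sigma_k^2}{\mu^2\Delta^2}\Big)\ln\frac{2N}p+\frac{\kappa^2\sigma_P^2}{p\,\mu^2\Delta^2}\right],$$

then, with probability at least $1-p$, its output satisfies

$$\mathcal E_i(\hat\theta)\le\frac{C\,\sigma_{i,\mathrm{eff}}^2([N],0)}{p\,\mu T}.$$

The algorithm groups local estimates of the optima, as in one-shot clustered learning [19], and then uses fixed weights. Its bound involves the effective variance of *all* clients, because those outside $P$ have ratio zero near $\theta_i^\star$.

**Remark 3 (A burn-in is necessary).** Split the helpers equally between the two losses $\frac\mu2(\theta\pm\Delta/2)^2$, give one of these losses to the target, and use Gaussian noise of variance $\sigma^2$. Only the target's samples distinguish the two cases. At $T=\sigma^2/(\mu\Delta)^2$, their total variation distance is at most $1/2$, so the error is at least of order $\sigma^2/(\mu T)$.

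Removing the dependence on $\Delta$ thus requires side information. It suffices to apply the binary criterion of [2] at a proximal point.

**Definition 2 (Look-ahead oracle).** Fix $\lambda\in(0,1]$, $\bar\sigma>0$ and $\varepsilon\ge0$. On input $(\theta,\tau)$, let $y=\operatorname{prox}_{\tau R_i}(\theta)$. The oracle returns a set $S$ such that $\sigma_S\le\bar\sigma$ and $r_{ik}(y)\ge\lambda$ for all $k\in S$. It may return the empty set instead when $\|\nabla R_i(y)\|^2\le2\mu\varepsilon$. It does not reveal $y$.

Such an oracle exists whenever enough clients are similar at each point with $\|\nabla R_i\|^2>2\mu\varepsilon$. Under the heterogeneity assumption of [2], one can take $\bar\sigma^2$ to be their sufficient variance for the binary criterion.

**Theorem 4 (Logarithmically many weight updates).** Let $\varepsilon>0$, let the optima be arbitrary, and put $\ell=\ln(e+\mathcal E_i(\theta^0)/\varepsilon)$. With a look-ahead oracle, one can reach $\mathbb E\,\mathcal E_i(\hat\theta)\le13\varepsilon$ in at most

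$$C_\lambda\Big(\kappa\ell+\frac{\bar\sigma^2}{\mu\varepsilon}\Big)$$

iterations, with at most $C_\lambda(\ell+\ln\kappa)$ oracle calls. The weights are constant between calls, and $C_\lambda$ depends only on $\lambda$.

## 4 Application: the minimax speed-up of a moving cluster

Take $\sigma_k=\sigma$ for all $k$, and assume that the $N$ clients share an optimum within distance $D$ of $\theta^0$. This models covariate shift in a well-specified problem: the clients agree on the best parameter, but their losses have different shapes.

An algorithm may be randomized and knows all the parameters of the class. At each of $T$ iterations, it queries each client at a point of its choice. For $1\le m\le N$, consider two classes, in arbitrary dimension.

- **Class (a).** We have $\sum_kr_{ik}(\theta)^2\ge m$ at every point, and there is no side information.
- **Class (b).** At least $m$ clients, with $m$ an integer, have ratio at least $\lambda$ at every point. The instance includes a look-ahead oracle with $\bar\sigma^2=\sigma^2/m$ and $\varepsilon=0$, which may be called freely.

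Let $\mathfrak R_a$ and $\mathfrak R_b$ be the minimax values of $\mathbb E\,\mathcal E_i(\hat\theta)$ over these classes.

**Theorem 5 (Minimax rates).** Suppose that $T\ge C\kappa\ln(e+\beta\mu ND^2/\sigma^2)$ and $T\ge\sigma^2/(N\mu^2D^2)$. Then

$$\mathfrak R_a\asymp\frac{\sigma^2}{\mu T\max\{m,\sqrt N,N/\kappa\}},\qquad\mathfrak R_b\asymp\frac{\sigma^2}{\mu T\max\{\sqrt{mN},N/\kappa\}}.$$

The constants are absolute in (a) and depend only on $\lambda$ in (b). Both lower bounds hold in dimension one, with a fixed cluster of exact copies of client $i$.

Letting the cluster move therefore costs only a constant factor in both information models. In (a), uniform averaging is optimal when $\max\{m,N/\kappa\}\ge\sqrt N$. Otherwise, uniform averaging followed by local fine-tuning is optimal. Table 1 summarizes the results.

**Table 1.** Speed-up over the local rate $\sigma^2/(\mu T)$, up to constants, with $m$ similar clients at each point.

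| Result | Side information | Optima | Speed-up |
|---|---|---|---|
| Guarantee of [2] | ratios at every iterate | arbitrary | $m/\kappa$ |
| Theorem 3 | none | arbitrary | $m$, after a burn-in |
| Theorem 4 | look-ahead | arbitrary | $m$ |
| Theorem 5(a), minimax | none | common | $\max\{m,\sqrt N,N/\kappa\}$ |
| Theorem 5(b), minimax | look-ahead | common | $\max\{\sqrt{mN},N/\kappa\}$ |

## 5 An example where adaptive weights hurt

A sharper analysis cannot remove all dependence on $\kappa$ from the rule of [2]. With equal variances, that rule is

$$\alpha_k^t=\frac{\phi(r_{ik})}{\sum_jr_{ij}\phi(r_{ij})},\tag{3}$$

where the ratios are evaluated at $\theta^{t-1}$. We consider the continuous criterion $\phi(r)=r$ and the binary criterion $\phi(r)=\lambda\mathbb 1_{r\ge\lambda}$ with $\lambda\le1/2$.

**Theorem 6.** Let $\kappa\ge400$ and $N=2n+1$ with $n\ge\sqrt\kappa/5$. There exist quadratic losses with a common optimum, gradient oracles and a starting point such that $\sum_kr_{ik}^2\ge N/50$ everywhere and the following holds. For all non-increasing step sizes with

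$$\eta_1\le\frac1\beta,\qquad\frac1{\eta_{t+1}}-\frac1{\eta_t}\le\mu,\qquad\eta_T\ge\frac1{2\mu T},$$

All-for-one with the exact weights (3) satisfies, almost surely,

$$\mathcal E_i(\theta^T)\ge\frac{\sqrt\kappa\,\eta_T\sigma^2}{600N}\ge\frac{\sqrt\kappa\,\sigma^2}{1200\,\mu NT}.$$

The conditions cover constant step sizes in $[1/(2\mu T),1/\beta]$. For $T\ge\kappa$, they also cover $\min\{1/(2\beta),c/(\mu t)\}$ with $c\ge1$. On the same instance, Theorem 2 gives $O(\sigma^2/(\mu NT))$ for uniform weights, after the transient.

In the example, noise keeps the gradient large in the steep directions, and these determine the similarity ratio. The rule then rejects, at every iteration, all the helpers that carry information about the flatter directions.

## 6 Conclusion

For convex losses, having similar peers at each point is enough to control a client's excess loss by one fixed objective. This removes the condition number from the leading term of the rate and yields the minimax speed-up of a moving cluster.

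**Broader impact.** The results separate two reasons to reject a peer. Disagreement about the optimum creates bias. Disagreement about the current gradient need not, and rejecting peers for that reason can slow learning.

**Limitations and open directions.** First, our effective variance is a supremum over points, while the first theorem of [2] uses its values along the trajectory. Second, our results do not cover non-convex or Polyak–Łojasiewicz losses. Third, Theorem 5 assumes a common optimum. Finally, the look-ahead oracle is an idealization that differs from the one in [2]. We do not know whether Theorem 4 holds when ratios are available only at points chosen by the algorithm.

## References

[1] M. Even, L. Massoulié, K. Scaman. On sample optimality in personalized collaborative and federated learning. NeurIPS, 2022.

[2] C. Philippenko, B. Le Bars, K. Scaman, L. Massoulié. Adaptive collaboration for online personalized distributed learning with heterogeneous clients. arXiv:2507.06844, 2025.

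[3] E. M. Chayti, S. P. Karimireddy, S. U. Stich, N. Flammarion, M. Jaggi. Linear speedup in personalized collaborative learning. arXiv:2111.05968, 2021.

[4] Y. Kiselman, K. Y. Levy. SP-CACW: Convergence-aware client weighting for selfish personalized learning. arXiv:2606.29322, 2026.

[5] M. Werner, L. He, M. Jordan, M. Jaggi, S. P. Karimireddy. Provably personalized and robust federated learning. TMLR, 2023.

[6] D. Hashemi, L. He, M. Jaggi. CoBo: Collaborative learning via bilevel optimization. arXiv:2409.05539, 2024.

[7] C. Zhang, N. Azizan. Personalized collaborative learning with affinity-based variance reduction. arXiv:2510.16232, 2025.

[8] S. Labbi, P. Mangold, E. Moulines. Best of both worlds in federated LSA: Speedup when possible, personalization always. arXiv:2610.11555, 2026.

[9] A. Ajalloeian, S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

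[10] A. Vasin, A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

[11] T. Z. Boulmezaoud, P. Cieutat, A. Daniilidis. Gradient flows, second-order gradient systems and convexity. SIAM J. Optim., 2018.

[12] P. Pérez-Aros, D. Salas, E. Vilches. Determination of convex functions via subgradients of minimal norm. Math. Program., 2021.

[13] E. Vilches. Proximal determination of convex functions. J. Convex Anal., 2021.

[14] C. T. Dinh, N. Tran, J. Nguyen. Personalized federated learning with Moreau envelopes. NeurIPS, 2020.

[15] H. H. Bauschke, P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2017.

[16] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

[17] S. U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.

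[18] X. Li, K. Huang, W. Yang, S. Wang, Z. Zhang. On the convergence of FedAvg on non-IID data. arXiv:1907.02189, 2019.

[19] A. Armacki, D. Bajović, D. Jakovetić, S. Kar. A one-shot framework for distributed clustered learning in heterogeneous environments. IEEE Trans. Signal Process., 2024.

[20] D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.

[21] Z. Allen-Zhu, E. Hazan. Optimal black-box reductions between optimization objectives. NeurIPS, 2016.

[22] Yu. I. Ingster, I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

# Supplementary material

## A Proofs

### A.1 Proof of Lemma 2

We reproduce the standard argument [17] to fix the constants. Let $d_t=\mathbb E\|\theta^t-\theta_F^\star\|^2$ and $e_t=\mathbb EF(\theta^t)-\min F$. For $\eta_t\le1/(2\beta)$, strong convexity and $\|\nabla F\|^2\le2\beta(F-\min F)$ give

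$$d_t\le(1-\mu\eta_t)d_{t-1}-\eta_te_{t-1}+\eta_t^2s^2.\tag{S1}$$

Put $n=T/2$. The first phase ends with $d_n\le e^{-n/(2\kappa)}d_0+s^2/(2\beta\mu)$.

In the second phase, let $u_t=t+4\kappa$. Multiplying (S1) by $\mu u_t(u_t-1)/2$ gives

$$(u_t-1)e_{n+t-1}\le\frac\mu2\Big[(u_t-1)(u_t-2)d_{n+t-1}-u_t(u_t-1)d_{n+t}\Big]+\frac{2s^2}\mu .$$

The sum over $t\le n$ telescopes to at most $8\mu\kappa^2d_n+2ns^2/\mu$. The total weight is at least $\max\{4\kappa n,n^2/2\}$. By Jensen's inequality, the error is at most $2\beta d_n/n+4s^2/(\mu n)$. Substituting the bound on $d_n$ concludes. ∎

### A.2 Proof of Theorem 3

Let $J=\lceil8\ln(2N/p)\rceil$, and let $n$ be the largest even integer at most $T/(2J)$. For $C$ large enough, $Jn\ge T/4$ and $4\beta\mu D^2e^{-n/(4\kappa)}\le\sigma_{[N]}^2$. Put $\rho^2=88\max_k\sigma_k^2/(\mu^2n)$.

**Finding $P$.** Each client runs $J$ independent copies of averaged SGD on its own loss, with $n$ steps each. By Lemma 2, strong convexity and Markov's inequality, each output is within $\rho$ of $\theta_k^\star$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the outputs of every client are within $\rho$, except with probability $Ne^{-J/8}\le p/2$.

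Following the median trick [20], client $k$ selects an output $\hat\theta_k$ that is within $2\rho$ of more than half of its outputs, or any output if there is none. On the good event, such an output exists and satisfies $\|\hat\theta_k-\theta_k^\star\|\le3\rho$. The condition on $T$ gives $12\rho<\Delta$, so the set

$$S=\{k:\|\hat\theta_k-\hat\theta_i\|\le6\rho\}$$

equals $P$.

**Pooling.** Run averaged SGD on $R_S$ from $\theta^0$ for $Jn$ fresh steps, and call the output $\hat\theta$. Given $S=P$, Lemma 2 bounds the expected pooled error by $44\sigma_P^2/(\mu T)$. Hence, with overall probability at least $1-p$,

$$R_P(\hat\theta)-\min R_P\le\frac{88\sigma_P^2}{p\mu T}.$$

Strong convexity and the condition on $T$ then place $\hat\theta$ in the ball $B$ of center $\theta_i^\star$ and radius $\Delta/(3\kappa)$.

**Comparison.** For $y\in B$ and $k\notin P$, we have $\|\nabla R_k(y)\|\ge2\mu\Delta/3\ge2\|\nabla R_i(y)\|$, so $r_{ik}(y)=0$. Every proximal point of $\hat\theta$ lies in $B$, because the proximal map is 1-Lipschitz and fixes $\theta_i^\star$. Theorem 1 therefore applies to the weights of $P$, with $\varepsilon=0$ and $M=\sigma_P^2/(4\sigma_{i,\mathrm{eff}}^2([N],0))$. It gives

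$$\mathcal E_i(\hat\theta)\le\frac{352\,\sigma_{i,\mathrm{eff}}^2([N],0)}{p\mu T}.\qquad∎$$

### A.3 Proof of Theorem 4

Write $\Phi_\tau=R_i^\tau-\min R_i$. We decrease this potential at $\tau=1/\mu$, and then let $\tau$ shrink geometrically, as in adaptive smoothing [21]. The constant $C_\lambda$ may change from line to line.

**One stage.** Given $(x,\tau)$, call the oracle. If it returns the empty set, put $x^+=x$. Otherwise, obtain $x^+$ by running averaged SGD from $x$ on $R_S+\|\cdot-x\|^2/(2\tau)$. Use strong convexity $1/\tau$, smoothness $\beta+1/\tau$, and an even number of steps

$$n'\ge384(1+\beta\tau)/\lambda^2.\tag{S2}$$

Let $y=\operatorname{prox}_{\tau R_i}(x)$ and $G=\|\nabla R_i(y)\|$. Suppose first that $S\ne\emptyset$, and let $z=\operatorname{prox}_{\tau R_S}(x)$. By convexity of the norm, $\|\nabla R_S(y)-\nabla R_i(y)\|\le\sqrt{1-\lambda}\,G$. Lemma 1 gives $\|z-y\|\le\tau\sqrt{1-\lambda}\,G$, and hence $\|z-x\|\le2\tau G$. By Lemma 2 and strong convexity,

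$$\mathbb E\|x^+-z\|^2\le\frac{\tau^2}{n'}\big(32(1+\beta\tau)G^2+20\bar\sigma^2\big).$$

Young's inequality and (S2) yield

$$\mathbb E\|x^+-y\|^2\le\Big(1+\frac\lambda2\Big)\|z-y\|^2+\frac3\lambda\mathbb E\|x^+-z\|^2\le\Big(1-\frac\lambda4\Big)\tau^2G^2+\frac{60\tau^2\bar\sigma^2}{\lambda n'}.$$

Using $y$ as a candidate in the definition of $R_i^\tau(x^+)$ gives $\Phi_\tau(x^+)\le\Phi_\tau(x)-\frac\tau2G^2+\|x^+-y\|^2/(2\tau)$. Therefore

$$\mathbb E\Phi_\tau(x^+)\le\Phi_\tau(x)-\frac{\lambda\tau}8G^2+\frac{\lambda\tau\mu\varepsilon}4+\frac{30\tau\bar\sigma^2}{\lambda n'}.\tag{S3}$$

This also holds when $S=\emptyset$, since then $G^2\le2\mu\varepsilon$.

Fix $n>0$. Each stage below uses the smallest even number of steps that satisfies (S2) and the stated requirement.

**Phase 1.** Let $q=1-\lambda/8$ and $J=\lceil8\ell/\lambda\rceil$. Run $J$ stages with $\tau=1/\mu$, using at least $nq^{(J-j)/2}$ steps in stage $j$. Strong convexity gives $\Phi_\tau(x)=\mathcal E_i(y)+\frac\tau2G^2\le\tau G^2$, so (S3) contracts by the factor $q$. At the end of the phase,

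$$\mathbb E\Phi_{1/\mu}\le q^J\mathcal E_i(\theta^0)+2\varepsilon+\frac{30\bar\sigma^2}{\lambda\mu n}\sum_{j\ge0}q^{j/2}\le3\varepsilon+\frac{C_\lambda\bar\sigma^2}{\mu n}.$$

This phase takes at most $C_\lambda(n+\kappa\ell)$ iterations.

**Phase 2.** Start from any $x_0$ and any $\tau_0\le1/\mu$. Set $\tau_j=\tau_0(1+\lambda/4)^{-j}$, and obtain $x_j$ from $x_{j-1}$ by a stage at scale $\tau_j$ with at least $n\sqrt{\tau_j/\tau_0}$ steps. Output the first $x_j$ with $\tau_j\le1/\beta$.

By (M2) and monotonicity of the envelope gradient norm,

$$\Phi_{\tau_j}(x)-\Phi_{\tau_{j-1}}(x)\le\frac{\tau_{j-1}-\tau_j}2\|\nabla R_i^{\tau_j}(x)\|^2=\frac{\lambda\tau_j}8\|\nabla R_i^{\tau_j}(x)\|^2.$$

The negative term of (S3) cancels this increase. Moreover, $\sum_{j\ge1}\lambda\tau_j/4\le\tau_0$. Over the whole phase, $\mathbb E\Phi_{\tau_j}(x_j)$ thus grows by at most $\varepsilon+C_\lambda\tau_0\bar\sigma^2/n$.

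For $\tau\le1/\beta$, smoothness gives $\mathcal E_i(x)\le\mathcal E_i(y)+\frac32\tau G^2\le3\Phi_\tau(x)$. The output therefore satisfies

$$\mathbb E\,\mathcal E_i(\hat\theta)\le3\,\mathbb E\Phi_{\tau_0}(x_0)+3\varepsilon+C_\lambda\tau_0\bar\sigma^2/n.\tag{S4}$$

This phase takes at most $C_\lambda\ln(e\kappa)$ stages and $C_\lambda(n+\kappa)$ iterations.

Running Phase 2 after Phase 1, with $\tau_0=1/\mu$, gives an error of at most $12\varepsilon+C_\lambda\bar\sigma^2/(\mu n)$. Choose $n=C_\lambda\bar\sigma^2/(\mu\varepsilon)$. ∎

### A.4 Proof of Theorem 5

**Upper bounds.** We may assume that 4 divides $T$. Run averaged SGD with uniform weights for $T/2$ steps. By Lemma 2 and the condition on $T$,

$$\mathbb ER_{[N]}(\bar\theta)-\min R_{[N]}\le\frac{22\sigma^2}{N\mu T},\qquad\mathbb E\|\bar\theta-\theta_i^\star\|^2\le\rho^2:=\frac{44\sigma^2}{N\mu^2T}.$$

Smoothness gives $\mathbb E\,\mathcal E_i(\bar\theta)\le22\kappa\sigma^2/(N\mu T)$ in both classes. In class (a), Theorem 1 also gives $\mathbb E\,\mathcal E_i(\bar\theta)\le88\sigma^2/(m\mu T)$.

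Alternatively, continue with $T/2$ local steps of size $\eta=4/(\mu T\sqrt N)\le1/(2\beta)$, and average their query points. Summing (S1) bounds the error by

$$\frac{2\rho^2}{\eta T}+\eta\sigma^2=\frac{26\sigma^2}{\sqrt N\mu T}.$$

In class (b), run Phase 2 from $\bar\theta$, with $\tau_0=\sqrt{m/N}/\mu$ and $n$ a small constant fraction of $T$. Since $\mathbb E\Phi_{\tau_0}(\bar\theta)\le\rho^2/(2\tau_0)$, inequality (S4) gives $C_\lambda\sigma^2/(\sqrt{mN}\mu T)$.

In each class, the algorithm selects the best option from the known parameters.

**The hard instances.** Take $d=1$, $\theta^0=0$ and Gaussian noise of variance $\sigma^2$. Let $\delta=\sigma/(32\mu\sqrt{NT})\le D$, let $K\in[1,\kappa]$, and put $h=\mu(K-1)$. For a hidden sign $b\in\{-1,1\}$, each client has one of two derivatives:

$$\text{flat: }\ \mu(\theta-b\delta),\qquad\text{steep: }\ \mu(\theta-b\delta)+h\,\operatorname{clip}_{[-\delta,\delta]}(\theta-b\delta).$$

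Both losses satisfy Assumption 2 and are minimized at $b\delta$. The target is steep, so every steep client has ratio 1 everywhere. If $b\hat\theta\le0$, then

$$\mathcal E_i(\hat\theta)\ge\frac{\mu K\delta^2}2=\frac{K\sigma^2}{2048\,\mu NT}.\tag{S5}$$

It remains to show that this sign error has constant probability.

**Lower bound for (b).** Make a fixed set of $m$ clients steep, including $i$, and let the oracle always return this set. Take $K=\min\{\sqrt{N/m},\kappa\}$. Changing $b$ moves a flat gradient by $2\mu\delta$ and a steep gradient by at most $2\mu K\delta$. By the chain rule, the Kullback–Leibler divergence between the two transcripts is at most

$$\frac{2T\mu^2\delta^2(N+mK^2)}{\sigma^2}\le\frac1{256}.$$

Pinsker's inequality gives a sign error probability of at least $0.4$ for some $b$, and (S5) concludes.

**Lower bound for (a).** Take $K=\min\{N/m,\sqrt N,\kappa\}$ and $p=\min\{1,8m/N\}$. Draw $b$ uniformly. Make client $k$ steep independently with probability $p_k$, where $p_i=1$ and $p_k=p$ for $k\ne i$.

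If $p=1$, the instance belongs to the class. Otherwise $N>8m$, and the number $X$ of steep helpers has mean at least $7m$. Chebyshev's inequality gives $\mathbb P(X<m)\le7/(36m)<0.2$. So the instance lies outside the class with probability less than $0.2$.

Let $\mathbb P_b$ be the law of the transcript given $b$, and let $\mathbb Q_b$ be its law when all clients, including $i$, are flat. Pinsker's inequality gives

$$\mathrm{TV}(\mathbb Q_1,\mathbb Q_{-1})\le\mu\delta\sqrt{NT}/\sigma=1/32.$$

We compare $\mathbb P_b$ with $\mathbb Q_b$ by the second-moment method for sparse mixtures [22], with a supermartingale to handle adaptive queries. Let $\Lambda_k^t$ be the likelihood ratio, steep against flat, of the first $t$ answers of client $k$. Then

$$\frac{d\mathbb P_b}{d\mathbb Q_b}=\prod_k\big(1-p_k+p_k\Lambda_k^T\big).$$

Put $\nu=Th^2\delta^2/\sigma^2\le K^2/(1024N)$. The two types of gradient differ by at most $h\delta$ at every point. Under $\mathbb Q_b$, given the past and the queries of round $t$, the factors $\Lambda_k^t/\Lambda_k^{t-1}$ are therefore independent across $k$, with mean 1 and second moment at most $e^{\nu/T}$. It follows that

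$$Z_t=\prod_k\Big[(1-p_k)^2+2p_k(1-p_k)\Lambda_k^t+p_k^2e^{\nu(1-t/T)}(\Lambda_k^t)^2\Big]$$

is a supermartingale under $\mathbb Q_b$. Since $Z_T=(d\mathbb P_b/d\mathbb Q_b)^2$,

$$1+\chi^2(\mathbb P_b\|\mathbb Q_b)\le Z_0\le\exp\big((1+Np^2)(e^\nu-1)\big).$$

Because $K^2\le N$ and $pK\le8$, we have $\nu\le1/1024$ and $(1+Np^2)\nu\le65/1024$. Thus $\chi^2\le0.067$ and $\mathrm{TV}(\mathbb P_b,\mathbb Q_b)\le\frac12\sqrt{\chi^2}\le0.13$.

The triangle inequality gives $\mathrm{TV}(\mathbb P_1,\mathbb P_{-1})\le0.3$, so the sign error has probability at least $0.35$. Discarding the instances outside the class leaves probability at least $0.15$. Some instance of the class therefore has a sign error probability of at least $0.15$, and (S5) concludes. ∎

### A.5 Proof of Theorem 6

**The instance.** Write $\theta=(u,v)\in\mathbb R^{2N}\times\mathbb R^{2N}$, with $U=\|u\|^2$ and $V=\|v\|^2$. Let $a=\beta/3$ and $h=\mu\sqrt\kappa/20\in[\mu,a]$. There are $n$ helpers of type A and $n$ of type B, with

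$$R_i=\tfrac12(aU+hV),\qquad R_A=\tfrac12(aU+\mu V),\qquad R_B=\tfrac12(3aU+hV).$$

For $\theta\ne0$, let $q=a^2U/(a^2U+h^2V)$. Then $r_{iA}\ge q$ and $r_{iB}=(1-4q)_+$. One of these is at least $1/5$, so $\sum_kr_{ik}^2\ge1+n/25\ge N/50$.

Split $\mathbb R^{2N}$ into $N$ coordinate planes. Let $e_k(u)$ be a unit vector in plane $k$ that is orthogonal to $u$. The noise of client $k$ is $\pm\frac\sigma{\sqrt2}(e_k(u),e_k(v))$, with a uniform random sign. Start from $U_0=\sigma^2/\beta^2$ and $V_0=0$. By orthogonality, the squared norms evolve deterministically:

$$U_t=(1-\eta_ta_t)^2U_{t-1}+\zeta_t,\qquad V_t=(1-\eta_th_t)^2V_{t-1}+\zeta_t .$$

Here $a_t$ and $h_t$ are the $\alpha^t$-weighted sums of the clients' curvatures in $u$ and $v$, and $\zeta_t=\frac12\eta_t^2\sigma^2\sum_k(\alpha_k^t)^2$.

**The weights when $q\ge1/2$.** Type B then has weight zero, and $\phi(r_{iA})/\phi(1)\in[1/2,1]$. By (3), the weights sum to a number in $[1,2]$, and each is at most $4/n$. Hence $1/(2n)\le\sum_k(\alpha_k^t)^2\le8/n$. Put $s^2=\sigma^2/n$. Since $4h/n\le\mu$, we obtain

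$$a\le a_t\le2a,\qquad\mu\le h_t\le3\mu,\qquad\tfrac14\eta_t^2s^2\le\zeta_t\le4\eta_t^2s^2.\tag{S6}$$

**An invariant.** We show by induction that

$$U_{t-1}\ge\frac{\eta_ts^2}{16a},\qquad V_{t-1}\le\frac{8\eta_ts^2}\mu.\tag{S7}$$

This holds for $t=1$. If it holds at $t$, then

$$h^2V_{t-1}\le\frac{\beta\eta_ts^2}{50}\le\frac{\beta\eta_ts^2}{48}\le a^2U_{t-1}.$$

So $q\ge1/2$, and (S6) applies. It gives

$$U_t\ge(1-4\eta_ta)\frac{\eta_ts^2}{16a}+\frac{\eta_t^2s^2}4=\frac{\eta_ts^2}{16a}\ge\frac{\eta_{t+1}s^2}{16a}.$$

With $z=\mu\eta_t\le1/400$, it also gives

$$V_t\le\Big((1-z)^2+\frac z2\Big)\frac{8\eta_ts^2}\mu\le\frac{8\eta_ts^2}{\mu(1+z)}\le\frac{8\eta_{t+1}s^2}\mu .$$

The last step uses $1/\eta_{t+1}\le1/\eta_t+\mu$. This proves (S7), so type B is never selected.

**Conclusion.** By (S6), for every $t\le T$,

$$V_t\ge(1-6\mu\eta_t)V_{t-1}+6\mu\eta_t\cdot\frac{\eta_Ts^2}{24\mu}.$$

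Since $\sum_{t\le T}6\mu\eta_t\ge3$, we get $V_T\ge(1-e^{-3})\eta_Ts^2/(24\mu)$. Using $1/n\ge2/N$,

$$\mathcal E_i(\theta^T)\ge\frac h2V_T\ge\frac{\sqrt\kappa\,\eta_T\sigma^2}{600N}.\qquad∎$$
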